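\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Q}{Q_{\mathrm{con}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}

\title{A Short Proof of the Diagonal Bounds for Sparse\\
Pseudo-Likelihood Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CONCORD estimates a sparse partial correlation graph by minimizing an
$\ell_1$-penalized pseudo-likelihood. Oh, Dalal, Khare and Rajaratnam
based their analysis of two proximal gradient solvers for this problem
on one theorem: on a level set of the objective, the diagonal entries
are bounded away from zero and infinity. We prove this theorem by
expanding a single square. Both bounds appear at once, with explicit
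constants, and no matrix factorization or case analysis is needed. We
then derive the $\mathcal{O}(1/k)$ rate for CONCORD-ISTA and the
$\mathcal{O}(1/k^2)$ rate for constant-step CONCORD-FISTA. The bound
originally stated for CONCORD-FISTA with backtracking is false. We give
a counterexample, and recover the bound with a known safeguard.
\end{abstract}

\section{Introduction}

\subsection{Background}
Sparse graphical models are commonly fitted by adding an $\ell_1$
penalty to the Gaussian likelihood \cite{banerjee} or to a regression
based pseudo-likelihood \cite{concord}. In both cases the objective
contains a logarithm, so its gradient is not globally Lipschitz. When
there are fewer observations than variables, it is not even evident
that the objective is bounded below. Bounds on level sets deal with
both difficulties.

\subsection{The CONCORD method}
Let $S$ be a $p\times p$ positive semidefinite matrix with positive
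diagonal, and let $\lambda>0$. Write $\Omega_D$ and $\Omega_X$ for the
diagonal and off-diagonal parts of a symmetric matrix $\Omega$. The
CONCORD objective of Khare, Oh and Rajaratnam \cite{concord},
normalized as in the convergence analysis of Oh et al.\ \cite{oh}, is
\begin{equation}\label{objective}
\Q(\Omega)=-\sum_{i=1}^p\log|\omega_{ii}|
+\frac12\tr(\Omega S\Omega)+\lambda\|\Omega_X\|_1,
\qquad \|\Omega_X\|_1=\sum_{i\ne j}|\omega_{ij}|.
\end{equation}
It equals $+\infty$ if a diagonal entry vanishes. The main theorem of
Oh et al.\ \cite[Theorem 3.1]{oh} gives $0<a\le|\omega_{kk}|\le b$
whenever $\Q(\Omega)\le M$, with $a$ and $b$ depending only on
$M,\lambda,S$. The difficulty is that $S$ may be singular while the
diagonal is unpenalized.

Their proof takes a triangular factor $U$ of $S$, selects the largest
diagonal entry of $\Omega$, and isolates one entry of $U\Omega$. It
then completes a square, separates two sign cases, and obtains $b$
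implicitly from the growth of two scalar functions. A second argument
deduces $a$ from $b$. The proof below consists of the inequality
$\tr((\Omega-E)S(\Omega-E))\ge0$ for one diagonal matrix $E$, followed
by $x-\log x>|\log x|$.

The closest other result is a lemma of Khare and Rajaratnam \cite{kr}.
It bounds $-\log x_k+x^TAx+\lambda\sum_{i<k}|x_i|$ below by
$a_1x_k-a_2$, for some $a_1,a_2>0$, when $A\succeq0$, $A_{kk}>0$ and
$x_k>0$. (We rely on its restatement in \cite[Lemma 2.2]{cscs}, and have
not compared with its original proof.) The idea of a linear minorant is
thus theirs. We do not use that lemma. Our minorant is explicit, takes
one line, and retains the logarithm, which is why it gives both bounds
together. It can be read as weak duality at a point scaled down until
it is feasible, a standard device for the lasso \cite{kim}. The CONCORD
dual appears in the supplement of \cite{oh}, where it is not used for
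this purpose. For existence of the unpenalized estimator see
\cite{roycraft}, and for a related method that moves the logarithm into
the proximal step see \cite{accord}.

The main theorem is proved at the start of section \ref{analysis},
using only \eqref{objective}. The rest of the paper concerns the two
rates that Oh et al.\ deduce from it by citing Beck and Teboulle
\cite{bt}. We prove these directly, because that deduction treats FISTA
as a descent method and does not control its extrapolated points.

\section{Proximal gradient methods for CONCORD}

\subsection{The algorithms: CONCORD-ISTA, CONCORD-FISTA}
As in \cite{concord}, minimization is over the set $\cP$ of symmetric
matrices with positive diagonal. Split $\Q=h_1+h_2$ with
$h_2(\Omega)=\lambda\|\Omega_X\|_1$. On $\cP$ the function $h_1$ is
convex, and
$\nabla h_1(\Omega)=-\Omega_D^{-1}+\frac12(S\Omega+\Omega S)$. Norms
without a subscript and inner products are Frobenius. For
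$\Theta\in\cP$ and $\tau>0$, define on all symmetric matrices the model
\[
m(Z)=m_{\Theta,\tau}(Z)=h_1(\Theta)
+\langle\nabla h_1(\Theta),Z-\Theta\rangle
+\frac{\|Z-\Theta\|^2}{2\tau}+h_2(Z).
\]
Its minimizer $\Omega^+=T_\tau(\Theta)$ is
$\Theta-\tau\nabla h_1(\Theta)$ with the off-diagonal entries
soft-thresholded at $\tau\lambda$. Strong convexity of $m$ and
convexity of $h_1$ give, for $Z\in\cP$,
\begin{equation}\label{model}
m(\Omega^+)+\frac{\|Z-\Omega^+\|^2}{2\tau}\le m(Z)
\le \Q(Z)+\frac{\|Z-\Theta\|^2}{2\tau}.
\end{equation}
Both algorithms start from $\Theta^{(1)}=\Omega^{(0)}\in\cP$ and
iterate
\[
\Omega^{(k)}=T_{\tau_k}(\Theta^{(k)}),\qquad
\Theta^{(k+1)}=\Omega^{(k)}+\beta_k(\Omega^{(k)}-\Omega^{(k-1)}).
\]
CONCORD-ISTA has $\beta_k=0$. CONCORD-FISTA has
$\beta_k=(\gamma_k-1)/\gamma_{k+1}$, where $\gamma_0=0$ and
$\gamma_{k+1}=(1+\sqrt{1+4\gamma_k^2})/2$. For $k\ge1$ we have
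$\gamma_k^2-\gamma_k=\gamma_{k-1}^2$, $\gamma_k\ge(k+1)/2$ and
$0\le\beta_k<1$.

\subsection{Choice of step size}
The step is either constant or found by backtracking. Backtracking
multiplies an initial trial step by a fixed $c\in(0,1)$ until the
candidate passes the test
\begin{equation}\label{test}
\Omega^+\in\cP\quad\text{and}\quad
\Q(\Omega^+)\le m_{\Theta,\tau}(\Omega^+).
\end{equation}

\section{Convergence Analysis}\label{analysis}
Let $M=\Q(\Omega^{(0)})<\infty$, and let $\cC_0$ be the set of
symmetric matrices with $\Q(\Omega)\le M$. Their diagonal entries may
have either sign. Put
\[
t=\frac{\lambda}{\max_{i,j}|s_{ij}|},\qquad
K=M+\frac{t^2}{2}\tr S-\sum_{i=1}^p\log(ts_{ii}).
\]

\begin{theorem}\label{main}
Every $\Omega\in\cC_0$ satisfies
\[
0<\frac{e^{-K}}{\lambda}<|\omega_{kk}|<\frac{e^{K}}{t\min_i s_{ii}},
\qquad k=1,\dots,p.
\]
Both bounds depend only on $M$, $\lambda$ and $S$.
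\end{theorem}

\begin{proof}
Let $x_i=ts_{ii}|\omega_{ii}|>0$, and let $E$ be diagonal with entries
$e_i=t\sign(\omega_{ii})$. Expanding
$\tr((\Omega-E)S(\Omega-E))\ge0$ and using $|e_is_{ij}|\le\lambda$, we
get
\[
\frac12\tr(\Omega S\Omega)+\frac{t^2}{2}\tr S
\ \ge\ \sum_{i,j}e_is_{ij}\omega_{ji}
\ \ge\ \sum_i x_i-\lambda\|\Omega_X\|_1 .
\]
Substitute this into $\Q(\Omega)\le M$. Since $x>\max\{0,2\log x\}$ for
$x>0$,
\begin{equation}\label{key}
K\ \ge\ \sum_i(x_i-\log x_i)\ >\ \sum_i|\log x_i|.
\end{equation}
Hence $e^{-K}<ts_{kk}|\omega_{kk}|<e^K$, where $ts_{kk}\le\lambda$.
\end{proof}

As $x-\log x\ge x/2$, \eqref{key} also allows $e^K$ to be replaced by
$2K$, making the upper bound linear in $M$.

We turn to the rates. Let $\cC=\cC_0\cap\cP$, and fix any $a,b>0$ with
$a<\omega_{kk}\le b$ on $\cC$ for all $k$. Theorem \ref{main} supplies
such constants. The choice $a=e^{-M}b^{1-p}$ of \cite{oh} also
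qualifies, because the last two terms of \eqref{objective} have a
positive sum. Set
\[
\cD=\{\Omega\in\cP:\omega_{kk}\ge a\text{ for all }k\},\qquad
L=a^{-2}+\|S\|_2 .
\]
Then $\cC$ is closed and lies in the interior of $\cD$. It is bounded,
since $\lambda\|\Omega_X\|_1\le M+p\log b$ on $\cC$. So $\Q$ has a
minimizer over $\cP$. Fix one, $\Omega^*\in\cC$, and write
$v_k=\Q(\Omega^{(k)})-\Q(\Omega^*)$.

On the convex set $\cD$, the second derivative of $h_1$ in a direction
$W$ is $\sum_iw_{ii}^2/\omega_{ii}^2+\tr(WSW)\le L\|W\|^2$. By Taylor's
theorem,
\begin{equation}\label{major}
\Q\le m_{\Theta,\tau}\ \text{ on }\cD
\qquad\text{if }\Theta\in\cD\text{ and }\tau\le1/L .
\end{equation}
The next lemma keeps both algorithms where \eqref{major} applies. The
decrease of the energy in \eqref{invariant} is known; see \cite{cd} and
\cite[(34)]{bpr}. The additional point is that the extrapolated matrix
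stays in $\cD$.

\begin{lemma}
Let $0<\tau\le1/L$, and suppose that
\begin{equation}\label{invariant}
\Omega\in\cP,\qquad \Theta\in\cD,\qquad
\Q(\Omega)+\frac{\|\Omega-\Theta\|^2}{2\tau}\le M.
\end{equation}
Then $\Omega^+=T_\tau(\Theta)$ passes \eqref{test}. For every
$\beta\in[0,1]$, the matrices $\Omega^+$ and
$\Theta^+=\Omega^++\beta(\Omega^+-\Omega)$ again satisfy
\eqref{invariant}.
\end{lemma}

\begin{proof}
By \eqref{model} with $Z=\Omega$,
\begin{equation}\label{energy}
m(\Omega^+)+\frac{\|\Omega^+-\Omega\|^2}{2\tau}\le m(\Omega)\le M .
\end{equation}
So the convex set $B=\{Z:m(Z)\le M\}$ contains $\Omega$ and $\Omega^+$.
By \eqref{major}, $B\cap\cD\subset\cC$, so $B$ misses the boundary of
$\cD$. As $B$ is connected and contains $\Omega\in\cC\subset\cD$, it
lies in $\cD$. Now \eqref{major} gives \eqref{test}, and then
\eqref{energy} gives the inequality in \eqref{invariant} for the new
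pair.

Finally, let $W=\beta(\Omega^+-\Omega)_D$. The penalty ignores the
diagonal and $\Omega^+$ minimizes $m$, so
$m(\Omega^++W)=m(\Omega^+)+\|W\|^2/(2\tau)$. This is at most $M$ by
\eqref{energy}. Thus $\Omega^++W\in B\subset\cD$. Since $\Theta^+$ has
the same diagonal, $\Theta^+\in\cD$.
\end{proof}

The two remaining proofs are the telescoping arguments of \cite{bt},
the second in the form used in \cite{cd,bpr}.

\begin{theorem}\label{ista}
Run CONCORD-ISTA with constant step $1/L$ and put $\alpha=1$, or with
backtracking from initial trial steps at least $c/L$ and put
$\alpha=1/c$. The iterates are well defined, and for $k\ge1$,
\[
\Q(\Omega^{(k)})-\Q(\Omega^*)\le
\frac{\alpha L\|\Omega^{(0)}-\Omega^*\|^2}{2k}.
\]
\end{theorem}

\begin{proof}
Suppose $\Omega^{(k-1)}\in\cC$. By the lemma with
$\Omega=\Theta=\Omega^{(k-1)}$, every step $\tau\le1/L$ passes
\eqref{test}, so $\tau_k\ge1/(\alpha L)$. Combine \eqref{test} with
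\eqref{model}. The choice $Z=\Omega^{(k-1)}$ gives $v_k\le v_{k-1}$, so
$\Omega^{(k)}\in\cC$ and the induction continues. The choice
$Z=\Omega^*$ gives
\[
2\tau_kv_k\le\|\Omega^{(k-1)}-\Omega^*\|^2-\|\Omega^{(k)}-\Omega^*\|^2.
\]
Summing, we obtain $2kv_k/(\alpha L)\le\|\Omega^{(0)}-\Omega^*\|^2$.
\end{proof}

If the first trial step is at least $c/L$, the hypothesis persists
under the previous-step rule of \cite{oh}. It also persists under the
Barzilai--Borwein rule whenever that is defined, since $\nabla h_1$ is
$L$-Lipschitz on $\cD$. A unit trial step qualifies when $L\ge1$, as
for standardized data.

With backtracking, CONCORD-FISTA needs a safeguard (section
\ref{example}). We use the projection of Bonettini, Porta and Ruggiero
\cite{bpr}. Let $\Pi$ replace each diagonal entry $\omega_{kk}$ by
$\max\{\omega_{kk},a\}$. \emph{Projected backtracking} takes the
candidate $\Pi T_\tau(\Pi\Theta^{(k)})$ and applies \eqref{test} with
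the model based at $\Pi\Theta^{(k)}$. The first search starts from a
step at least $c/L$, and each later search starts from the last
accepted step.

\begin{theorem}\label{fista}
Run CONCORD-FISTA with constant step $1/L$ and no projection and put
$\alpha=1$, or with projected backtracking and put $\alpha=1/c$. The
iterates are well defined, and for $k\ge1$,
\[
\Q(\Omega^{(k)})-\Q(\Omega^*)\le
\frac{2\alpha L\|\Omega^{(0)}-\Omega^*\|^2}{(k+1)^2}.
\]
\end{theorem}

\begin{proof}
We first check that $\Omega^{(k)}\in\cD$, that
$\tau_k\ge1/(\alpha L)$, and that
\begin{equation}\label{three}
\Q(\Omega^{(k)})+\frac{\|Z-\Omega^{(k)}\|^2}{2\tau_k}
\le\Q(Z)+\frac{\|Z-\Theta^{(k)}\|^2}{2\tau_k}
\qquad\text{for }Z\in\cD .
\end{equation}
For the constant step, apply the lemma inductively to
$(\Omega^{(k-1)},\Theta^{(k)})$, and use \eqref{model} and
\eqref{test}. For projected backtracking, the model is separable in the
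entries, so the candidate minimizes it over $\cD$. Hence \eqref{model}
holds for $Z\in\cD$, with base point $\Pi\Theta^{(k)}$. Every
$\tau\le1/L$ passes the test by \eqref{major}, and
$\|Z-\Pi\Theta^{(k)}\|\le\|Z-\Theta^{(k)}\|$ gives \eqref{three}.

Now take $Z=(1-\gamma_k^{-1})\Omega^{(k-1)}+\gamma_k^{-1}\Omega^*$, and
put
\[
R_0=\Omega^{(0)}-\Omega^*,\qquad
R_k=\gamma_k\Omega^{(k)}-(\gamma_k-1)\Omega^{(k-1)}-\Omega^*.
\]
Then $\gamma_k(\Omega^{(k)}-Z)=R_k$ and
$\gamma_k(\Theta^{(k)}-Z)=R_{k-1}$. By convexity,
$\Q(Z)-\Q(\Omega^*)\le(1-\gamma_k^{-1})v_{k-1}$. So \eqref{three},
multiplied by $2\tau_k\gamma_k^2$, yields
\[
2\tau_k\gamma_k^2v_k+\|R_k\|^2\le
2\tau_k\gamma_{k-1}^2v_{k-1}+\|R_{k-1}\|^2 .
\]
The steps do not increase and $\gamma_0=0$, so
$2\tau_k\gamma_k^2v_k\le\|R_0\|^2$. Conclude with
$\gamma_k\ge(k+1)/2$.
\end{proof}

\section{A Counterexample for Backtracking}\label{example}
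The backtracking clauses above differ from those printed in
\cite[Theorems 3.2 and 3.3]{oh}. One example explains why.

Take $p=1$, $S=1$ and $\Omega^{(0)}=1000$. Then $\Q(x)=-\log x+x^2/2$
and $T_\tau(y)=(1-\tau)y+\tau/y$. Run CONCORD-FISTA without projection,
starting the first search from $\tau\in[1/2,9/10]$ and each later
search from the last accepted step. The numbers
$\omega_1=T_\tau(1000)\ge100$ and $\omega_2=T_\tau(\omega_1)\ge10$ lie
in $[10,\infty)$, where $\Q''\le1.01<1/\tau$. Since $\beta_1=0$, they
are the first two accepted iterates. The next extrapolated point is
\[
\theta=\Theta^{(3)}=(1+\beta_2)\omega_2-\beta_2\omega_1,
\qquad \beta_2=0.28\ldots\in(\tfrac14,1).
\]
At $\tau=1/2$ we have $\omega_2>\omega_1/2$, so $\theta>0$. At
$\tau=9/10$ we have $\omega_2<\omega_1/5$, so $\theta<0$. By
continuity, some $\tau$ gives $\theta=0$, where the algorithm is
undefined, and other values of $\tau$ give arbitrarily small
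$\theta>0$.

Suppose $0<\theta<1/2$. Since $\Q'(\theta)<0$, the third iterate is
$\omega_3=(1+u)\theta$ with $u>0$, whichever step is accepted. The test
\eqref{test} gives
\[
\frac{3u}{8}\le\frac{(1-\theta^2)u}{2}\le\Q(\theta)-\Q(\omega_3)
\le\log(1+u)\le\sqrt u .
\]
So $u<8$, and $\Q(\omega_3)>-\log(9\theta)\to\infty$ as
$\theta\downarrow0$. Meanwhile $M$, $L$, $c$ and
$\|\Omega^{(0)}-\Omega^*\|$ are fixed. Thus, without projection, the
iterates can leave $\cC_0$, and the bound of Theorem \ref{fista} fails
at $k=3$ for every $\alpha$ that depends only on $c$.

Two smaller corrections apply to both algorithms. The value $\alpha=c$
in \cite{oh} should be $1/c$: the iterate $\omega_1$ above is not
optimal and does not depend on $c$, whereas the printed bounds tend to
zero with $c$. Also, the trial steps need a lower bound, since
arbitrarily small steps make arbitrarily little progress in $k$
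iterations.

\section{Conclusion}
The diagonal bounds for CONCORD follow, in full generality and with
explicit constants, from one square and one scalar inequality. They
yield the $\mathcal{O}(1/k)$ rate for CONCORD-ISTA and the
$\mathcal{O}(1/k^2)$ rate for unmodified constant-step CONCORD-FISTA,
with the Lipschitz constant used by Oh et al. For CONCORD-FISTA with
backtracking, the printed bound is false, and it holds with
$\alpha=1/c$ once the diagonal is projected and the steps are
non-increasing.

\end{document}
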